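\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\OptRev}{\mathsf{OptRev}}
\newcommand{\OptSel}{\mathsf{OptSel}}
\newcommand{\SRev}{\mathsf{SelRev}}
\newcommand{\IRev}{\mathsf{IntRev}}
\newcommand{\One}{\mathsf{OnePrice}}
\newcommand{\Bun}{\mathsf{Bundle}}
\newcommand{\Virt}{\mathsf{Virt}}
\newcommand{\Bench}{\mathsf{Bench}}
\newcommand{\NF}{\mathsf{NF}}

\title{Simple versus Optimal Multi-Item Auctions\\ with a Monopolist Intermediary}
\author{Claude}
\date{Autonomous unpublished manuscript}

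\begin{document}
\maketitle

\begin{abstract}
A monopolist intermediary can leave the seller of one item with an arbitrarily small share of the optimal revenue, even when values are regular. We study a seller who moves first and has $m\ge2$ items. Bidders are additive, with independent, regular and bounded values. The intermediary may split or discard what it buys, and both parties may use arbitrary randomized mechanisms. In two settings we determine the seller's optimal revenue on every instance, up to a universal constant factor, and show that a single posted price earns a constant fraction of it. With one bidder, this revenue is what the item with the largest monopoly revenue would earn through the intermediary, plus the \emph{no-intermediary} optimum of all the other items. The price is for a bundle that may contain one item as a lottery. With $n$ bidders and all values identically distributed, a price for the grand bundle suffices, and the seller's worst-case share of the no-intermediary optimum is $\Theta\big(\frac mn\log(1+\frac nm)\big)$. In particular, with one bidder, a second i.i.d.\ item raises the worst-case share from zero to a positive constant.
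\end{abstract}

\section{Introduction}

A seller who reaches her bidders through a platform or a block proposer does not decide which auction they face. The intermediary runs its own auction and forwards whichever bids suit it. Liu, Rubinstein, Tas, Weinberg and Zhang~\cite{LRT+26} analyzed this situation for one item. When the seller commits first and values are regular, a posted price is optimal for her, but it can earn an arbitrarily small fraction of the revenue available without the intermediary. Their positive guarantee requires $\alpha$-strong regularity and vanishes as $\alpha\to0$.

We ask what happens to these two conclusions when there are several items. Is a simple mechanism still close to optimal for the seller? Can the intermediary still take almost everything?

The single-item analysis uses a formula for the intermediary's best response. With several items, that response is an optimal multi-dimensional auction, and no such formula is known. Constant-factor approximations to optimal auctions~\cite{BILW20,Yao15,CDW16} do not fill the gap. The seller's revenue is the rate at which the intermediary's profit falls as she scales up her prices (Lemma~\ref{lem:envelope}). This rate can be arbitrarily small compared with the profit, so a constant-factor estimate of the profit does not determine it.

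\subsection{Contributions}

Throughout, the seller moves first, there are $m\ge2$ items, and bidders are additive with independent regular values of bounded support. The intermediary may split or discard the items it buys. All constants are universal: they do not depend on $n$, $m$ or the distributions. Appendix~\ref{app:summary} tabulates the results.

\subsubsection{Single-Bidder Model}

Consider one bidder whose item values need not be identically distributed, and let item $1$ have the largest monopoly revenue. We show that the seller's optimal revenue, over all randomized mechanisms, is
\[
\Theta\big(S_1+\Rev(v_2,\dots,v_m)\big)
\]
(Theorem~\ref{thm:single}). Here $S_1$ is her optimal revenue from selling item $1$ alone \emph{through} the intermediary, and $\Rev(v_2,\dots,v_m)$ is her optimal revenue from the other items \emph{without} it. Thus the unbounded loss found in~\cite{LRT+26} affects at most one item. A constant fraction of this amount is earned by one take-it-or-leave-it offer, either for item $1$ alone or for all the other items together with a lottery for item $1$.

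The guarantee comes from the intermediary's own gains from bundling. The seller does badly only if the intermediary can keep nearly all its revenue while selling very rarely. With regular values, this forces the distributions to resemble equal-revenue distributions over a long range. But then bundling at a moderate price earns a constant factor more than selling rarely, and the seller can charge for the difference.

\subsubsection{Symmetric Model}

Next consider $n$ bidders, with all $nm$ values i.i.d. We again determine the seller's optimal revenue on every instance up to a constant factor, and show that a posted price for the grand bundle earns a constant fraction of it (Theorem~\ref{thm:sym}). Her worst-case share of the no-intermediary optimum is
\[
\Theta\Big(\frac mn\ln\Big(1+\frac nm\Big)\Big)
\]
for all $n\ge1$ and $m\ge2$ (Corollary~\ref{cor:share}). So regularity alone guarantees a constant share exactly when $n=O(m)$. For $m=1$ the worst-case share is zero.

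\subsection{Related Work}

Apart from~\cite{LRT+26}, the closest work is by Aggarwal, Bhawalkar, Guruganesh and Perlroth~\cite{ABGP22}. They sell several items to single-parameter unit-demand bidders who are partitioned among intermediaries, and they show that posted prices earn a constant fraction of the welfare under strong regularity. Their guarantee holds for every partition, but it also vanishes as $\alpha\to0$. We treat one intermediary and multi-dimensional bidders, need only regularity, and compare against the best revenue attainable in the intermediary's presence.

Without an intermediary, Babaioff, Immorlica, Lucier and Weinberg~\cite{BILW20} proved that the better of separate selling and bundling is a constant approximation for one additive bidder with independent values. Theorem~\ref{thm:single} is a counterpart of that result for intermediated sales with regular values. Appendix~\ref{app:related} discusses further work and the sources of our techniques.

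\subsection{Discussion}

Our results suggest that a seller facing a gatekeeper should offer comparable items together at one price. They are structural results: we have not optimized the constants, and the guaranteed fractions that our proofs yield are extremely small. We do not treat irregular values, several bidders with non-identical distributions, or the other two timing models of~\cite{LRT+26}.

\subsection{Outline}

Section~\ref{sec:model} defines the game. Sections~\ref{sec:single} and~\ref{sec:sym} treat the single-bidder and symmetric models. Standard tools are in Appendix~\ref{app:prelim}, and the remaining proofs are in Appendices~\ref{app:single} and~\ref{app:sym}.

\section{Model}\label{sec:model}

A seller has $m$ items, and each of $n$ risk-neutral additive bidders has a private value $v_{ij}\ge0$ for each item $j$. The values are independent, and their distributions are public.

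Each distribution is supported on a bounded interval $[\underline v,H]$ with $H>0$. It has a density $f$, except for a possible atom at $H$. Write $\Fb(s)=\Pr[v\ge s]$, let $V(q)=\max\{s:\Fb(s)\ge q\}$, and let $R(q)=qV(q)$ be the revenue curve. The virtual value is $\phi(s)=s-\Fb(s)/f(s)$, with $\phi(H)=H$, so that $R'(q)=\phi(V(q))$. We assume that each distribution is \emph{regular}, meaning that $R$ is concave, and we take $f$ to be right-continuous.

Let $\OptRev$ be the optimal revenue of a Bayesian incentive compatible (BIC), interim individually rational mechanism without the intermediary. For any nonnegative random vector $Z$, let $\Rev(Z)$ be the optimal revenue from one additive buyer with values $Z$.

\subsection{The Seller-Intermediary Game}

We extend the seller-first model of~\cite{LRT+26} to several items as follows.

\begin{assumption}\label{ass}
The intermediary sees the seller's mechanism, collects reports from the bidders, and then chooses all messages that reach the seller. It may buy nothing and pay nothing. It takes delivery of what it buys, and may hand each item to any bidder or discard it.
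\end{assumption}

The seller's mechanism then matters only through its \emph{cost function} $c:[0,1]^m\to[0,\infty]$. Here $c(y)$ is the least expected payment for which the intermediary can obtain each item $j$ with probability at least $y_j$. This function is nondecreasing and has $c(0)=0$. It is convex because the intermediary can randomize, and we take menus to be closed, so it is lower semicontinuous. The seller may choose any such function.

The intermediary responds with any BIC, interim individually rational mechanism. If the mechanism has allocation probabilities $x_{ij}(v)$ and payments $p_i(v)$, put $y_j=\sum_ix_{ij}\le1$. The seller earns $\E[c(y)]$, and the intermediary earns $\E[\sum_ip_i-c(y)]$. Let $\IRev(c)$ be the supremum of the latter quantity. An \emph{$\varepsilon$-best response} is a mechanism that earns the intermediary at least $\IRev(c)-\varepsilon$.

\begin{definition}
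$\SRev^-(c)$ and $\SRev^+(c)$ are the limits, as $\varepsilon\downarrow0$, of the infimum and the supremum of the seller's revenue over $\varepsilon$-best responses. A \emph{posted price} $P>0$ for a lottery $d\in[0,1]^m$ has cost function $c_{d,P}(y)=P\cdot\min\{t\in[0,1]:y\le td\}$, where $\min\emptyset=\infty$. For the grand bundle this is $c_P(y)=P\max_jy_j$. Define
\[
\OptSel=\sup_c\SRev^+(c),\qquad \One=\sup_{d,P}\SRev^-(c_{d,P}),\qquad \Bun=\sup_P\SRev^-(c_P).
\]
\end{definition}

We have $\Bun\le\One\le\OptSel\le\OptRev$. Ties are broken against the seller in our guarantees and in her favor in our upper bounds.

\begin{lemma}\label{lem:envelope}
For every cost function $c$,
\begin{equation}\label{eq:env}
\IRev(c)-\IRev(2c)\le\SRev^-(c)\le\SRev^+(c)\le2\big(\IRev(c/2)-\IRev(c)\big).
\end{equation}
For every $P>0$ and every integer $k\ge0$,
\begin{equation}\label{eq:tele}
\OptRev-\IRev(c_P)\le2^{-k}P+k\cdot\Bun .
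\end{equation}
\end{lemma}
\begin{proof}
Using an $\varepsilon$-best response to $c$ against $tc$ shows that $\IRev(tc)\ge\IRev(c)-\varepsilon-(t-1)\E[c(y)]$. Taking $t=2$ and $t=1/2$ gives \eqref{eq:env}. The bundle price $2^{-k}P$ lowers the intermediary's profit by at most $2^{-k}P$. By \eqref{eq:env}, each of the next $k$ doublings lowers it by at most $\Bun$.
\end{proof}

\section{Single-Bidder Model}\label{sec:single}

In this section $n=1$. Write $v=(v_1,v_{-1})$, let $r_j=\Rev(v_j)$, and let
\[
S_1=\sup_{P>0}P\cdot\Pr[\phi_1(v_1)\ge P].
\]
By~\cite{LRT+26}, $S_1$ is the seller's optimal revenue from selling item $1$ alone through the intermediary. Theorem~\ref{thm:upper} and Lemma~\ref{lem:balanced} are proved in Appendix~\ref{app:single}.

\subsection{Best Response for the Intermediary}

Although we cannot describe the best response, we can bound what it pays the seller.

\begin{theorem}\label{thm:upper}
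Consider one additive bidder with independent regular values. For every cost function, every $\varepsilon$-best response pays the seller at most $O(S_1+\Rev(v_{-1}))+2\varepsilon$ in expectation.
\end{theorem}

The proof modifies an arbitrary mechanism of the intermediary. For a constant $K$, it replaces the bidder's utility function $u(v_1,v_{-1})$ by $u(v_1,Kv_{-1})/K$. This divides the probabilities of item $1$ by $K$, but nearly preserves the gain from bundling item $1$ with the others. The rest of item $1$ is sold at higher prices, and the seller's charges are passed on to the bidder. The intermediary's profit rises by at least half of its original bill, less $O(S_1+\Rev(v_{-1}))$.

\subsection{Revenue Guarantees}

\begin{theorem}\label{thm:single}
Consider one additive bidder with independent regular values for $m\ge2$ items, labeled so that $r_1=\max_jr_j$. Then both $\OptSel$ and $\One$ are $\Theta(S_1+\Rev(v_{-1}))$. The lower bound is achieved by a posted price for either $d=(1,0,\dots,0)$ or $d=(\eta,1,\dots,1)$, where $\eta=\min\{1,\sum_{j\ge2}r_j/r_1\}$.
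\end{theorem}

The lower bound reduces to the case in which no item dominates.

\begin{lemma}\label{lem:balanced}
Consider one additive bidder with independent regular values. If $r_j\le\sum_{k\ne j}r_k$ for every $j$, then $\Bun=\Omega(\OptRev)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Theorem~\ref{thm:upper} gives the upper bound. For $d=(1,0,\dots,0)$, Myerson's theorem gives $\IRev(c_{d,P})=\E(\phi_1-P)^+$. By \eqref{eq:env}, the price $P/2$ earns at least $\frac P2\Pr[\phi_1\ge P]$. Hence $\One\ge S_1/2$.

Pricing $d=(\eta,1,\dots,1)$ is the same game as pricing the grand bundle for the regular values $(\eta v_1,v_{-1})$. We have $r_j\le\eta r_1\le\sum_{k\ge2}r_k$ for all $j\ge2$, so Lemma~\ref{lem:balanced} applies. Some price therefore earns $\Omega(\Rev(\eta v_1,v_{-1}))$, and $\Rev(\eta v_1,v_{-1})\ge\Rev(v_{-1})$.
\end{proof}

\section{Symmetric Model}\label{sec:sym}

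In this section all $nm$ values are drawn from one regular distribution $F$. Define
\[
\Phi_j=\max_i\phi(v_{ij})^+,\qquad \gamma(n,m)=\frac mn\ln\Big(1+\frac nm\Big),\qquad \Bench=\Rev(\Phi)+\gamma(n,m)\cdot\OptRev .
\]
We call a buyer with the i.i.d.\ values $\Phi=(\Phi_1,\dots,\Phi_m)$ the \emph{virtual buyer}. For one item, the intermediary behaves exactly like this buyer~\cite{LRT+26}. The second term of $\Bench$ accounts for its gains from bundling. The lemmas of this section are proved in Appendix~\ref{app:sym}.

\subsection{Revenue Guarantees}

\begin{theorem}\label{thm:sym}
For $n\ge1$ additive bidders and $m\ge2$ items with i.i.d.\ regular values, both $\OptSel$ and $\Bun$ are $\Theta(\Bench)$.
\end{theorem}

\begin{corollary}\label{cor:share}
For all $n\ge1$ and $m\ge2$, the infimum of $\OptSel/\OptRev$ over i.i.d.\ regular values is $\Theta(\gamma(n,m))$. The same holds for $\Bun/\OptRev$.
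\end{corollary}
\begin{proof}
It suffices to make $\Rev(\Phi)/\OptRev$ arbitrarily small. We use the distribution from~\cite{LRT+26} with $\Fb(s)=s^{-1-\varepsilon}$ on $[1,H]$. It has $\OptRev\ge m$ and $\phi(s)\le\varepsilon s$ for $s<H$. Hence $\Rev(\Phi_j)\le n(\varepsilon+H^{-\varepsilon})$. Repeated use of Theorem~\ref{thm:known}(a) gives $\Rev(\Phi)\le2^mmn(\varepsilon+H^{-\varepsilon})$. Let $H\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Best Response for the Intermediary}

To prove Theorem~\ref{thm:sym}, we study sequences of instances along which $n$, $m$ and $F$ may all vary. The notation $o(\cdot)$ refers to such a sequence. We rescale values so that
\[
\OptRev=nm,
\]
and write $N=\max\{n,m\}$ and $\rho(t)=\E(\phi(v)-t)^+$. A sequence is \emph{flat} if there are numbers $\omega\to\infty$ with $\rho(\omega N)\ge1-o(1)$. Along a flat sequence, very high item prices earn almost the optimal revenue.

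\begin{lemma}\label{lem:flat}
If $\Bun=o(nm)$ or $\Bench=o(nm)$, then the sequence is flat.
\end{lemma}

Fix a universal constant $L\ge2$ that is large enough for Lemma~\ref{lem:gain} below, and set
\[
T=LN,\qquad\lambda=\sqrt{mT},\qquad\ell=\ln\frac T\lambda,\qquad\Gamma=\frac{nm^2\ell}{T},\qquad G=m\,\E\big[\Phi_1\I[\max_iv_{i1}\ge T]\big].
\]
Selling the items separately shows that $G\le m\E\Phi_1\le\OptRev$.

\begin{lemma}\label{lem:tails}
Far enough along a flat sequence, $T$ is in the interior of the support of $F$. With $\sigma=\phi(T)^+$, we have:
\begin{enumerate}
\item[(a)] $\Fb(s)\ge1/(2s)$ for $2\le s\le\omega N$, and $s\Fb(s)\le4$ for all $s\ge2\sigma$;
\item[(b)] $\Pr[\max_iv_{i1}\ge T]\ge n/(4T)$, \ $G\ge(1-o(1))nm$, \ and $\sigma=o(N)$.
\end{enumerate}
\end{lemma}

The next two lemmas bound the gain from bundling from below and from above. The main term of the upper bound is proportional to the number of items sold, so a high enough price cancels it.

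\begin{lemma}\label{lem:gain}
If $m\ge2$ and $1/(2s)\le\Fb(s)\le4/s$ for all $s\in[\lambda,T]$, then $\OptRev\ge G+\Gamma/128$.
\end{lemma}

\begin{lemma}\label{lem:volume}
Along a flat sequence with $n/m\to\infty$, there are numbers $\mu=O(\sigma+m\ln(n/m))$, $\mu>0$, such that, uniformly over the intermediary's mechanisms,
\[
\E\sum_ip_i\le\E[\Phi\cdot y]+\mu\,\E\sum_jy_j+o(\Gamma).
\]
\end{lemma}

Finally, the intermediary can imitate the virtual buyer, whose expected utility is $\Virt(c)=\E\max_y(\Phi\cdot y-c(y))$.

\begin{lemma}\label{lem:simulate}
Far enough along a flat sequence, $\IRev(c)\ge\Virt(c)-m\sigma-8nm^2/T$ for every cost function $c$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
If the theorem fails, there is a sequence with $\Bun/\Bench\to0$ or $\OptSel/\Bench\to\infty$. We have $\OptSel\le nm$. We also have $\Bench\le2nm$, because $\gamma\le1$ and $\Rev(\Phi)\le m\E\Phi_1$. So the sequence is flat by Lemma~\ref{lem:flat}.

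Suppose that $n/m$ is bounded along a subsequence. There $\lambda=\Theta(N)$ and $\Gamma=\Omega(nm)$. By Lemma~\ref{lem:tails}, eventually $2\sigma\le\lambda$, and Lemma~\ref{lem:gain} applies. It gives $nm\ge(1-o(1))nm+\Omega(nm)$, which is impossible.

Hence $n/m\to\infty$, and eventually $N=n$ and $\Gamma=\Theta(m^2\ln(n/m))=\Theta(\gamma\cdot\OptRev)$. Put $\Delta=\Gamma+m\sigma$. Lemma~\ref{lem:tails}(b) gives $\Rev(\Phi)\ge m\sigma/(4L)$, so
\begin{equation}\label{eq:bench}
\Bench=\Theta(\Rev(\Phi)+\Delta).
\end{equation}
Since $m\mu=O(\Delta)$, Lemmas~\ref{lem:volume} and~\ref{lem:simulate} give
\begin{equation}\label{eq:sandwich}
|\IRev(c)-\Virt(c)|=O(\Delta)\quad\text{uniformly in }c.
\end{equation}

\emph{Upper bound.} The difference $\Virt(c/2)-\Virt(c)$ is at most what the virtual buyer pays under the menu $c/2$, which is at most $\Rev(\Phi)$. By \eqref{eq:env}, \eqref{eq:bench} and \eqref{eq:sandwich}, $\OptSel=O(\Bench)$.

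\emph{Lower bound.} We have $\Virt(c_P)=\E(\sum_j\Phi_j-P)^+$. Thus $\Virt(c_{P/2})-\Virt(c_P)\ge\frac P2\Pr[\sum_j\Phi_j\ge P]$. By \eqref{eq:env}, \eqref{eq:sandwich} and Theorem~\ref{thm:known}(b),
\begin{equation}\label{eq:phi}
\Rev(\Phi)=O(\Bun+\Delta).
\end{equation}
Now take $P=m(\mu+\sigma)=O(\Delta)$, so that $c_P(y)\ge(\mu+\sigma)\sum_jy_j$. Note that $\Phi_1\ge\sigma$ when $\max_iv_{i1}\ge T$, and $\Phi_1\le\sigma$ otherwise. Lemmas~\ref{lem:volume} and~\ref{lem:tails}(b) therefore give
\[
\IRev(c_P)\le m\,\E(\Phi_1-\sigma)^++o(\Gamma)\le G-\frac{m\sigma}{4L}+o(\Gamma).
\]
If $2\sigma\le\lambda$, then $\OptRev\ge G+\Gamma/128$ by Lemma~\ref{lem:gain}. Otherwise $m\sigma>m\lambda/2=\Omega(\Gamma)$, and we use $\OptRev\ge G$. In both cases $\OptRev-\IRev(c_P)=\Omega(\Delta)$. Applying \eqref{eq:tele} with a large constant $k$ yields $\Bun=\Omega(\Delta)$. With \eqref{eq:bench} and \eqref{eq:phi}, this gives $\Bun=\Omega(\Bench)$.

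The two bounds contradict the choice of the sequence.
\end{proof}

\appendix

\section{Extended Related Work}\label{app:related}

\subsection{Intermediaries and Resale}
The loss from two layers of monopoly pricing goes back to Spengler~\cite{Spe50}. Feldman et al.~\cite{FMMP10} study single-item auctions with several intermediaries. Bhargava~\cite{Bha12} studies a retailer who bundles goods from separate manufacturers. Cai and Zhao~\cite{CZ19} approximate the optimal profit of a multi-item seller with production costs, which corresponds to the intermediary's side of our game.

\subsection{Multi-Item Auctions}
Hart and Nisan~\cite{HN17} observed that bundling two equal-revenue items earns more than selling them separately. Lemma~\ref{lem:balanced} rests on this effect. We use the core-tail analysis of~\cite{LY13,BILW20} and the favorite-item bound of~\cite{CDW16}; see~\cite{GH26} for recent constants. The integration by parts in the proof of Theorem~\ref{thm:upper} is standard in multi-dimensional screening~\cite{MV06}.

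Derakhshan et al.~\cite{DRWX24} show that the optimal revenue from $n\ge m$ bidders with equal-revenue values lies between $nm+\Omega(m\ln n)$ and $nm+O(m^2\ln n)$. Lemma~\ref{lem:volume} follows their idea of adding incentive constraints across favorite-item regions to the bound of~\cite{CDW16}. The auction in Lemma~\ref{lem:gain} combines entry fees, as in~\cite{Yao15}, with their idea of giving discounts to a bidder who has one high value. Our application needs matching bounds of order $m^2\ln(n/m)$ for distributions that are only roughly equal-revenue, and an upper bound that scales with the number of items sold.

\section{Summary of Results}\label{app:summary}

All entries concern the seller-first game with independent regular values.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Setting & $\OptSel$ & One price for & Worst-case share of $\OptRev$\\
\midrule
$m=1$ \cite{LRT+26} & $\Rev(\Phi_1)$ & the item & $0$\\
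$n=1$, $m\ge2$ & $\Theta(S_1+\Rev(v_{-1}))$ & item $1$, or $(\eta,1,\dots,1)$ & $\Theta(1)$ if $r_1\le\sum_{j\ge2}r_j$\\
i.i.d., $m\ge2$ & $\Theta(\Rev(\Phi)+\gamma\cdot\OptRev)$ & the grand bundle & $\Theta(\frac mn\ln(1+\frac nm))$\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries for Revenue Maximization}\label{app:prelim}

\paragraph{Rules.}
A \emph{rule} $(x,p)$ is a truthful, individually rational mechanism for one bidder. Each bidder's interim allocation and payment in a BIC mechanism form a rule. We extend rules to all types in $\mathbb R^m_{\ge0}$ by letting new types choose from the closure of the menu, with the null option added~\cite{HR15}. The utility $u(v)=v\cdot x(v)-p(v)$ is nonnegative and convex, with subgradient $x(v)$. In particular $(v-v')\cdot(x(v)-x(v'))\ge0$. If $u(0)=0$, then $p\ge0$.

For a scalar value $v$ and a nondecreasing allocation $g$, Myerson's identity~\cite{Mye81} states that
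\begin{equation}\label{eq:mye}
\E[\phi(v)g(v)]=\E\Big[vg(v)-\int_{\underline v}^vg(s)\,ds\Big].
\end{equation}
For regular values it implies that $\E(\phi(v)-t)^+=\max_s(s-t)\Fb(s)$.

\begin{theorem}\label{thm:known}
(a) \cite{HN17} If $Y$ and $Z$ are independent nonnegative random vectors, then $\Rev(Y,Z)\le2\Rev(Y)+2\Rev(Z)$.
(b) \cite{LY13} If $Z_1,\dots,Z_m\ge0$ are i.i.d., then $\Rev(Z)=O(\sup_PP\cdot\Pr[\sum_jZ_j\ge P])$.
\end{theorem}

\paragraph{Regular distributions.} We use three consequences of concavity.

\begin{lemma}\label{lem:regular}
Let $F$ be regular.
\begin{enumerate}
\item[(a)] If $t\Fb(t)\ge\rho\ge0$, then $\Fb(s)\ge\rho/(\rho+s)$ for $0<s\le t$. If $0<q\le q'\le1/2$, then $V(q')\ge qV(q)/(2q')$.
\item[(b)] $\phi(V(q))\ge-R(q)/(1-q)$ for $0<q<1$.
\item[(c)] $\zeta=f/\Fb^2$ is finite and nondecreasing on $[0,H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Concavity and $R(1)\ge0$ give $R(q')\ge(1-q')R(q)$ for $q\le q'$, which implies (a). They also give $0\le R(q)+(1-q)R'(q)$, which is (b). For (c), $\zeta$ vanishes below the support. On $[\underline v,H)$ we have $1/\zeta(s)=R(q)-qR'(q)$ at $q=\Fb(s)$. This is nondecreasing in $q$, and it is positive because $V$ is not constant on $(0,q]$.
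\end{proof}

\paragraph{Favorite items.}
Let $J(v)$ be the least index that maximizes $v_j$, and let $\NF(v)=\sum_jv_j-\max_jv_j$. The next lemma and the first bound of the one after it are from~\cite{CDW16,BILW20}. We include the short proofs.

\begin{lemma}\label{lem:fav}
For independent regular values, every rule satisfies $\E p\le\E[\phi_J(v_J)x_J+\sum_{j\ne J}v_jx_j]$.
\end{lemma}
\begin{proof}
Fix $j$ and $v_{-j}$. The function $g=x_j\I[J=j]$ is nondecreasing in $v_j$, and $\int_{\underline v}^{v_j}g\le u(v)\I[J=j]$. By \eqref{eq:mye}, $\E[(v_jx_j-u)\I[J=j]]\le\E[\phi_jx_j\I[J=j]]$. Sum over $j$.
\end{proof}

\begin{lemma}\label{lem:nf}
Let $Z$ have independent nonnegative coordinates, with $\Rev(Z)\le b$. Then $\E\,\NF(Z)\le5b$, and $\E(\NF(Z)-Kb)^+=O(b/\sqrt K)$ for $K\ge1$.
\end{lemma}
\begin{proof}
Selling separately shows that $\sum_j\Pr[Z_j\ge t]\le b/t$. Let $W_\theta=\sum_j\min\{Z_j,\theta\}$. Then $\NF(Z)\le W_\theta+\sum_{j\ne J}(Z_j-\theta)^+$, and
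\begin{equation}\label{eq:pairs}
\E\sum_{j\ne J}(Z_j-\theta)^+\le\int_\theta^\infty\Big(\sum_j\Pr[Z_j\ge t]\Big)^2dt\le\frac{b^2}\theta .
\end{equation}
Also $\operatorname{Var}W_\theta\le\int_0^\theta2t(b/t)\,dt=2b\theta$. By Chebyshev's inequality, the grand bundle sells at price $\E W_b-2b$ with probability at least $1/2$. So $\E W_b\le4b$, which proves the first bound. For the second, take $\theta=b\sqrt K$. Then $\E W_\theta\le b(4+\ln K)$, and $\E(W_\theta-Kb)^+\le\E[W_\theta^2]/(Kb)=O(b/\sqrt K)$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:single}}\label{app:single}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first show that a bidder loses little utility when a rule is rescaled or used less often.

\begin{lemma}\label{lem:thin}
Let $Y$ have independent, bounded, nonnegative coordinates. Let $B=\Rev(Y)$ and $K\ge1$. There is a coupling $(Y,\tilde Y,\chi)$, with $\chi\in\{0,1\}$ and $\tilde Y=Y$ when $\chi=0$, such that the following hold for every function $h\ge0$ and every rule $(b,\pi)$ whose utility $w$ has $w(0)=0$.
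\begin{enumerate}
\item[(a)] $0\le\E[w(KY)/K-w(Y)]\le B\ln K$.
\item[(b)] $\E[\chi h(\tilde Y)]=\E[h(Y)]/K$.
\item[(c)] $\E[w(Y)-\chi\,Y\cdot b(\tilde Y)]\le(5+\ln K)B$.
\end{enumerate}
\end{lemma}
\begin{proof}
For almost every $t$, the derivative of $w(ty)/t$ is $\pi(ty)/t^2\ge0$. The map $y\mapsto(b(ty),\pi(ty)/t)$ is a rule, so $\E[\pi(tY)/t]\le B$. Integrating over $t\in[1,K]$ gives (a).

Write $Y_j=V_j(q_j)$ with independent uniform quantiles $q_j$. When $Kq_j\le1$, let $Y^{(j)}=(V_j(Kq_j),Y_{-j})$. Let $A_j$ be the event that $Kq_j\le1$ and $J(Y^{(j)})=j$. It implies $J(Y)=j$, so these events are disjoint. On $A_j$ set $\chi=1$ and $\tilde Y=Y^{(j)}$. Elsewhere set $\chi=0$ and $\tilde Y=Y$. Conditional on $Kq_j\le1$, the vector $Y^{(j)}$ is distributed as $Y$. Hence $\E[\I[A_j]h(\tilde Y)]=\E[\I[J(Y)=j]h(Y)]/K$, and summing over $j$ gives (b).

For (c), fix $j$ and $Y_{-j}$. Let $g_j(q)$ be the value of $b_j\I[J=j]$ at the type $(V_j(q),Y_{-j})$, and let $g_j(q)=0$ for $q>1$. This function is nonincreasing, with values in $[0,1]$. We have
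\[
w(Y)\le Y\cdot b(Y)\le\NF(Y)+\sum_jY_jg_j(q_j),\qquad\chi\,Y\cdot b(\tilde Y)\ge\sum_jY_jg_j(Kq_j).
\]
Since $V_j(q)\le\Rev(Y_j)/q$,
\[
\int_0^1V_j(q)\big(g_j(q)-g_j(Kq)\big)dq\le\Rev(Y_j)\int_0^1\frac{g_j(q)-g_j(Kq)}q\,dq\le\Rev(Y_j)\ln K .
\]
Now use $\sum_j\Rev(Y_j)\le B$ and Lemma~\ref{lem:nf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $X=v_1$, $Y=v_{-1}$, $S=S_1$ and $B=\Rev(Y)$. The symbols $\Fb,f,V,R,\phi,\zeta,H$ refer to $X$, and types are written $(s,y)$. Set $K=30$.

\medskip\noindent\emph{Step 1: removing the top of the distribution.}
Let $e(s)=sf(s)/\Fb(s)$. Let $s^*=\inf\{s<H:e(s)>2\}$, or $s^*=H$ if there is no such $s$, and let $q^*=\Fb(s^*)$. Lemma~\ref{lem:regular}(c) implies $s^*>0$. Since $e\le2$ on $[0,s^*)$,
\begin{equation}\label{eq:elastic}
\Fb(t)\ge(s/t)^2\,\Fb(s)\qquad\text{for }0<s\le t\le s^*.
\end{equation}
The condition $e(s)>2$ says that $\phi(s)>s/2$. By regularity, $\phi(X)\ge s^*/2$ almost surely on $\{X\ge s^*\}$. Hence
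\[
\Rev\big(X\I[X\ge s^*]\big)=s^*q^*\le2S .
\]
If $q^*>1/2$, then $r_1\le s^*\le4S$. In that case $\OptRev\le8S+2B$ by Theorem~\ref{thm:known}(a), and we are done, because an $\varepsilon$-best response pays at most $\OptRev+\varepsilon$. So assume $q^*\le1/2$, and write $\E_*[\,\cdot\,]=\E[\,\cdot\,\I[X<s^*]]$.

Fix an $\varepsilon$-best response $(x,p)$ with utility $u$. Raising all its prices by $u(0)$, we may assume $u(0)=0$. Write $x=(a,b)$, where $a$ is the probability of item $1$. Let $\kappa=c(x)$, and let $C=\E\kappa(X,Y)$ be the seller's revenue. Define
\[
U(s)=u(s,0),\quad\xi(s)=a(s,0),\quad w(s,y)=u(s,y)-U(s),\quad\pi(s,y)=y\cdot b(s,y)-w(s,y).
\]
For fixed $s$, the pair $(b(s,\cdot),\pi(s,\cdot))$ is a rule with utility $w(s,\cdot)$, and $w(s,0)=0$. So $\pi\ge0$ and $\E\pi(s,Y)\le B$. Moreover
\begin{equation}\label{eq:pay}
p(s,y)=s\,a(s,y)-U(s)+\pi(s,y).
\end{equation}
Since $p\ge0$, Theorem~\ref{thm:known}(a) gives $\E[p\I[X\ge s^*]]\le\Rev(X\I[X\ge s^*],Y)\le4S+2B$. Therefore
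\begin{equation}\label{eq:old}
\E p\le\E_*[Xa(X,Y)-U(X)]+O(S+B).
\end{equation}

\medskip\noindent\emph{Step 2: the deviation.}
For $s<s^*$, let $\tau(s)=\xi(V(K^2\Fb(s)))$ if $K^2\Fb(s)<1$, and let $\tau(s)=0$ otherwise. For $s\ge s^*$, let $\tau(s)$ be the left limit of $\tau$ at $s^*$. Then $\tau$ is nondecreasing and $\tau\le\xi$. Put $\Psi(s)=\int_0^s\tau$. We claim that
\begin{equation}\label{eq:topup}
\E_*[X\tau(X)-\Psi(X)]\ge\E_*[X\xi(X)-U(X)]-2S\ln K-2S .
\end{equation}
Up to a null set, $\xi$ is a mixture of threshold allocations of total weight at most one. Both expectations are linear in $\xi$, so it suffices to consider one threshold $\theta<s^*$. Put $q=\Fb(\theta)$ and $q'=\max\{q/K^2,q^*\}$. The expectation on the right is at most $R(q)$. On $[0,s^*)$, $\tau$ is the threshold allocation at $V(q')$, so the expectation on the left is $V(q')(q'-q^*)\ge R(q')-2S$. By the definition of $S$ we have $tR'(t)\le S$ for all $t$. Thus $R(q)-R(q')\le2S\ln K$, which proves \eqref{eq:topup}.

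Now define
\[
u^\circ(s,y)=\frac{u(s,Ky)}K+\Big(1-\frac1K\Big)\Psi(s),\qquad p^\circ(z)=\sup_{v\ge0}\big(v\cdot z-u^\circ(v)\big).
\]
Note that $p^\circ\ge0$ and $p^\circ(0)=0$. The deviation offers every lottery $z\in[0,1]^m$ at the price $p^\circ(z)+c(z)$. This price is lower semicontinuous, so every type has an optimal choice $\hat x$. Let $\hat u$ be the resulting utility, and let $\delta=u^\circ-\hat u\ge0$. The intermediary's profit from type $(s,y)$ is $p^\circ(\hat x)$. This is nonnegative, and it is at least $s\hat x_1-u^\circ(s,0)$. Hence
\begin{equation}\label{eq:new}
\IRev(c)\ge\E_*[X\hat x_1(X,Y)-u^\circ(X,0)].
\end{equation}

\medskip\noindent\emph{Step 3: the loss is controlled by $\delta$.}
Let
\[
g(s)=B\ln K-\E\big[w(s,KY)/K-w(s,Y)\big]+\E\,\delta(s,Y).
\]
By Lemma~\ref{lem:thin}(a), $0\le g(s)\le B\ln K+\E\delta(s,Y)$. Expanding the definitions gives
\[
g(s)=B\ln K+\E[u(s,Y)-\hat u(s,Y)]+(1-1/K)(\Psi(s)-U(s)).
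\]
So $g$ is Lipschitz, and for almost every $s$,
\[
g'(s)=\E[a(s,Y)-\hat x_1(s,Y)]+(1-1/K)(\tau(s)-\xi(s))\le1 .
\]
Substitute this into \eqref{eq:new}, together with $u^\circ(s,0)=U(s)+(1-1/K)(\Psi(s)-U(s))$. By \eqref{eq:old} and \eqref{eq:topup},
\[
\IRev(c)\ge\E p-\E_*[Xg'(X)]-O(S+B).
\]
By Lemma~\ref{lem:regular}(c), as measures on $(0,s^*)$,
\[
d(sf)=(1-2e)f\,ds+s\Fb^2d\zeta\ge-3f\,ds .
\]
Since $g\ge0$ and $sf\le2\Fb$ on this interval, integration by parts gives $\E_*[Xg'(X)]\le2q^*g(s^*)+3\E_*g(X)$. Also $g(s^*)\le g(s)+s^*$ for all $s<s^*$. Averaging over $X<s^*$ and using $q^*\le1/2$, we get $q^*g(s^*)\le\E_*g(X)+2S$. Altogether,
\begin{equation}\label{eq:stable}
\IRev(c)\ge\E p-5\,\E_*\delta(X,Y)-O(S+B).
\end{equation}

\medskip\noindent\emph{Step 4: bounding $\delta$.}
We exhibit a cheap and nearly optimal lottery for each type. Take the coupling $(Y,\tilde Y,\chi)$ of Lemma~\ref{lem:thin}, independent of $X$. Fix $s<s^*$ and a realization $(y,\tilde y,\chi)$. If $K^2\Fb(s)\ge1$, put $t_0=0$. Otherwise put
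\[
s_1=V(K\Fb(s)),\qquad s_2=V(K^2\Fb(s)),\qquad t_0=\min\{\tau(s),\,a(s,\tilde y),\,a(s_1,y)\}.
\]
Consider the lottery
\[
z=\big(a(s,\tilde y)/K+(1-1/K)t_0,\ \chi\,b(s,\tilde y)\big).
\]
For all $s',y'\ge0$, truthfulness gives $s'a(s,\tilde y)+Ky'\cdot b(s,\tilde y)-u(s',Ky')\le p(s,\tilde y)$. Convexity of $\Psi$ and $t_0\le\tau(s)$ give $s't_0-\Psi(s')\le s\tau(s)-\Psi(s)$. Hence
\[
p^\circ(z)\le p(s,\tilde y)/K+(1-1/K)(s\tau(s)-\Psi(s)).
\]
Type $(s,y)$ can choose $z$, so \eqref{eq:pay} yields
\begin{equation}\label{eq:delta}
\delta(s,y)\le\Big[\frac{w(s,Ky)}K-\chi\,y\cdot b(s,\tilde y)\Big]+\frac{\pi(s,\tilde y)}K+s(\tau(s)-t_0)+c(z).
\end{equation}
For each $s$, the bracket has expectation $O(B)$ by Lemma~\ref{lem:thin}(a) and (c). By part (b), $\E\pi(s,\tilde Y)\le2B$.

The third term vanishes unless $K^2\Fb(s)<1$. In that case \eqref{eq:elastic} gives $s_2\le s_1/\sqrt K\le s_1/2$, and Lemma~\ref{lem:regular}(a) gives $s_1\ge s/(2K)$. So $t-s_2\ge s/(4K)$ for both $t=s$ and $t=s_1$. Type $(s_2,0)$ does not gain by reporting $(t,y')$, whatever $y'$ is. With \eqref{eq:pay} and the convexity of $U$, this gives
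\[
\pi(t,y')\ge U(t)-U(s_2)-(t-s_2)a(t,y')\ge(t-s_2)\big(\xi(s_2)-a(t,y')\big).
\]
Since $\tau(s)=\xi(s_2)$, we obtain $s(\tau(s)-t_0)\le4K(\pi(s,\tilde y)+\pi(s_1,y))$. This has expectation $O(B)$.

It remains to bound $c(z)$. If $\chi=1$, then $z\le x(s,\tilde y)$, so $c(z)\le\kappa(s,\tilde y)$. By Lemma~\ref{lem:thin}(b), this case contributes at most $C/K$ to $\E_*c(z)$. If $\chi=0$, convexity and monotonicity of $c$ give
\[
c(z)\le\kappa(s,y)/K+\kappa(s_1,y)\I[K^2\Fb(s)<1].
\]
The first summand contributes at most $C/K$. The second contributes at most $\int_0^{1/K}\E\kappa(V(Kq),Y)\,dq=C/K$. Thus \eqref{eq:delta} gives $\E_*\delta\le3C/K+O(B)$.

With $K=30$, inequality \eqref{eq:stable} becomes $\IRev(c)\ge\E p-C/2-O(S+B)$. An $\varepsilon$-best response has $\E p-C\ge\IRev(c)-\varepsilon$. Therefore $C\le O(S+B)+2\varepsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:balanced}}

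\begin{proof}
Otherwise there is a sequence of such instances with $\OptRev=1$ and $\Bun\to0$. Since $\sum_jr_j\le1$, every $r_j$ is at most $1/2$. Choose integers $k\to\infty$ with $k\cdot\Bun\to0$. By \eqref{eq:tele}, $\IRev(c_{2k})\ge1-o(1)$.

Put $\rho_j=\E(\phi_j-k)^+\le r_j$. By Lemmas~\ref{lem:fav} and~\ref{lem:nf},
\[
\IRev(c_{2k})\le\sum_j\rho_j+\E(\NF(v)-k)^+=\sum_j\rho_j+o(1).
\]
So $\sum_j\rho_j\ge1-o(1)$. For each $j$ there is some $t\ge k$ with $t\Fb_j(t)\ge\rho_j$. Lemma~\ref{lem:regular}(a) then gives $\Fb_j(s)\ge\rho_j/(\rho_j+s)$ for $0<s\le k$.

We show that selling the grand bundle directly at the price $P=e^{21}$ eventually earns more than $1$, which is a contradiction. Let $Z_j=\sum_{i\ne j}v_i$. Eventually $k\ge P$, and $\sum_{i\ne j}\rho_i\ge1/3$ for all $j$. Then for $0<s\le P$,
\[
\Pr[Z_j\ge s]\ge1-\prod_{i\ne j}\Big(1+\frac{\rho_i}s\Big)^{-1}\ge\frac1{1+3s}.
\]
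Hence $\E\min\{Z_j,P/2\}\ge\frac13\ln P=7$. Also $\Pr[Z_j\ge P/2]\le2/P$, because $\OptRev=1$. It follows that
\[
\E\big[(1+P+Z_j)\I[Z_j<P/2]\big]\ge1+P+7-\Big(1+\frac{3P}2\Big)\frac2P\ge P+4 .
\]
The events $\{Z_j<P/2,\ v_j\ge P-Z_j\}$ are disjoint, and each one leads to a sale. So the revenue is at least
\[
P\sum_j\E\Big[\frac{\rho_j\I[Z_j<P/2]}{1+P-Z_j}\Big]\ge\frac{P(P+4)}{(1+P)^2}\sum_j\rho_j\ge(1-o(1))\frac{P+4}{P+3},
\]
where we used $1/(1+P-Z_j)\ge(1+P+Z_j)/(1+P)^2$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:sym}}\label{app:sym}

Recall that $\OptRev=nm$, so $\E\Phi_1\le n$. Posting a price $s$ for every item shows that $1-(1-\Fb(s))^n\le n/s$. For $s\ge2n$ this gives $n\Fb(s)\le-\ln(1-n/s)\le2n/s$. Thus
\begin{equation}\label{eq:top}
s\Fb(s)\le2\qquad\text{for }s\ge2n .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
\emph{Case 1: $\Bun=o(nm)$.} Choose integers $k\to\infty$, $k\ge16$, with $k\cdot\Bun=o(nm)$. By \eqref{eq:tele}, $\IRev(c_{knm})\ge(1-o(1))nm$. Let $t=kn/2$, and let $Z=((v_{1j}-t)^+)_{j}$.

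We first show that $\Rev(Z)\le4m$. Let $A_i$ be the set of items that no bidder other than $i$ values above $t$. Offer bidder $i$ a near-optimal menu for $Z_{A_i}$, and let her keep any item she wins for a surcharge of $t$. She keeps only the items she values above $t$, so this mechanism is feasible, and it is truthful. By \eqref{eq:top}, each item lies in $A_i$ independently with probability at least $1/2$. The quantity $\Rev(Z_A)$ is monotone in $A$, and Theorem~\ref{thm:known}(a) gives $\E\Rev(Z_A)\ge\Rev(Z)/4$ for a uniformly random set $A$. So $nm\ge n\Rev(Z)/4$.

Next, the cost satisfies
\[
c_{knm}(y)\ge t\sum_{i,j}x_{ij}+\frac{km}2\sum_i\max_jx_{ij}.
\]
Apply Lemma~\ref{lem:fav} to each bidder, and split the charge $km/2$ equally between her favorite item and the rest. This gives
\[
\IRev(c_{knm})\le nm\,\rho(t+km/4)+n\,\E(\NF(Z)-km/4)^+ .
\]
The last term is $O(nm/\sqrt k)$ by Lemma~\ref{lem:nf}. Hence $\rho(kN/4)\ge1-o(1)$.

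\emph{Case 2: $\Bench=o(nm)$.} Now $n/m\to\infty$ and $\Rev(\Phi_1)=o(n)$. Fix $\varepsilon\in(0,1)$ and put $t=\varepsilon n$. For $s\ge t/2$ we have $\Pr[\Phi_1\ge s]\le\Rev(\Phi_1)/s=o(1)$. So eventually $n\Pr[\phi\ge s]\le2\Pr[\Phi_1\ge s]$ for all such $s$. Integrating gives
\[
\rho(t/2)\le2\E\Phi_1/n\le2,\qquad\rho(t)-\rho(n/\varepsilon)=o(1).
\]
The first bound implies $\Fb(s)\le2/(s-t/2)\le4/s$ for $s\ge t$. By the first inequality in \eqref{eq:pairs}, $\E\sum_{j\ne J}(v_{1j}-t)^+\le16m^2/t$. At most $m$ items are allocated, so Lemma~\ref{lem:fav} gives
\[
nm\le mt+nm\,\rho(t)+16nm^2/t .
\]
Thus $\rho(n/\varepsilon)\ge1-\varepsilon-o(1)$ for each fixed $\varepsilon$. Letting $\varepsilon\to0$ slowly enough shows that the sequence is flat.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
By flatness there is some $t\ge\omega N$ with $t\Fb(t)\ge1-o(1)$. Eventually $T<t$ and $t\Fb(t)\ge2/3$. Since $\Fb(T)\le2/T<1$ by \eqref{eq:top}, $T$ is in the interior of the support.

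The lower bound in (a) follows from Lemma~\ref{lem:regular}(a). The upper bound for $s\ge T$ is \eqref{eq:top}. For $2\sigma\le s\le T$, the tangent to $R$ at $\Fb(T)$ gives $s\Fb(s)\le R(\Fb(s))\le2+\sigma\Fb(s)$, and so $s\Fb(s)\le4$.

Let $M=\max_iv_{i1}$. Part (a) gives $\Pr[M\ge T]\ge1-e^{-n/(2T)}\ge n/(4T)$. Since $n\Fb(t)\le2n/t=o(1)$, posting the price $t$ for item $1$ earns at least $(1-o(1))n$. By Myerson's identity this revenue is at most $\E[\Phi_1\I[M\ge t]]$, which proves the bound on $G$. As $\E\Phi_1\le n$, we also get
\[
\sigma\,\Pr[T\le M<t]\le\E[\Phi_1\I[M<t]]=o(n).
\]
The probability on the left is at least $n/(4T)-2n/t=\Omega(n/N)$. So $\sigma=o(N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
We have $m/\lambda=\lambda/T=e^{-\ell}$ and $\ell\ge\frac12\ln L$. All numerical inequalities below hold once $L$ is a large enough universal constant.

\emph{The auction.} For a bidder with values $v$, put $z_j=(v_j-\lambda)^+$, and let $\theta=T-\lambda$. She \emph{requests} item $j$ if $z_j>0$ and $\sum_kz_k\ge\theta$. Let $A_i$ be the set of items that no bidder other than $i$ requests. Bidder $i$ may pay an entry fee $\theta$ for the right to buy items of $A_i$ at price $\lambda$ each. Separately, she may buy each $j\notin A_i$ at the price $\max\{T,\max_{i'\ne i}v_{i'j}\}$, with ties between bidders broken by index. She enters if $\sum_{j\in A_i}z_j\ge\theta$, and then buys the items of $A_i$ with $z_j>0$.

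Her menu depends only on the other reports, so the auction is truthful. She receives only items that she requests, and an item with two or more requests can go only to its highest bidder. So the auction is feasible. If an item's highest value is at least $T$, the item goes to a highest bidder.

\emph{Requests are rare.} We have $\E\min\{z_j,T/4\}\le\int_\lambda^T(4/s)\,ds=4\ell$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Pr\Big[\sum_kz_k\ge T/4\Big]\le\frac{16m\ell}T\le\frac12 .
\end{equation}
A request for $j$ requires either $v_j\ge T/2$, or both $v_j>\lambda$ and $\sum_{k\ne j}z_k\ge T/2$. So its probability is at most
\[
\frac8T+\frac4\lambda\cdot\frac{16m\ell}T=\frac{8+64\ell e^{-\ell}}T\le\frac9T .
\]
In particular, any two given items both lie in $A_i$ with probability at least $1-18n/T\ge1/2$.

\emph{Virtual surplus.} Lemma~\ref{lem:regular}(b) gives $\phi(s)\ge-8$ for $s\ge\lambda$. The expected number of items sold is at most $9nm/T$. Hence the expected virtual surplus is at least $G-72nm/T$.

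\emph{Revenue beyond the virtual surplus.} Fix a bidder and the other reports. Write $A=A_i$ and $u=(\sum_{j\in A}z_j-\theta)^+$. Apply \eqref{eq:mye} in each coordinate, noting that $\underline v<\lambda$. Her expected payment then equals her expected virtual surplus plus $\E D$, where
\[
D=\sum_{j\in A}\min\{z_j,u\}-u\ge0 .
\]
For $k\in A$ let $W_k=\sum_{j\in A\setminus\{k\}}z_j$. The events $\{v_k\ge T,\ W_k<\theta\}$ are disjoint, and $D=W_k$ on the $k$-th one. For $j\in A\setminus\{k\}$, we have $W_k<\theta$ whenever $v_j<T/2$ and $W_k-z_j<T/4$. Moreover
\[
\E\big[z_j\I[v_j<T/2]\big]\ge\int_\lambda^{T/2}\frac{ds}{2s}-\frac T2\Fb(T/2)\ge\frac{\ell-\ln2}2-4\ge\frac\ell4 .
\]
By independence and \eqref{eq:markov}, each ordered pair of items in $A$ contributes at least $\frac1{2T}\cdot\frac\ell4\cdot\frac12$ to $\E D$. Averaging over the other reports gives $\E D\ge m(m-1)\ell/(32T)\ge m^2\ell/(64T)$, since $m\ge2$.

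The total revenue is at least $G-72nm/T+\Gamma/64\ge G+\Gamma/128$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Apply Lemma~\ref{lem:fav} to every bidder. The favorite-item terms sum to at most $\E[\Phi\cdot y]$. So it suffices to show, uniformly over rules $x$, that
\begin{equation}\label{eq:goal}
\E\sum_{j\ne J}v_jx_j\le O\big(\sigma+m\ln(n/m)\big)\,\E\sum_jx_j+o\big(m^2\ln(n/m)/n\big).
\end{equation}
Let $\Lambda=2\sigma+2m$, so that $4\le\Lambda=o(n)$. The left side of \eqref{eq:goal} is at most
\[
\Lambda\,\E\sum_jx_j+\sum_{j\ne k}\E\big[v_jx_j\I[\Lambda\le v_j\le v_k]\big].
\]
Fix an ordered pair $j\ne k$, and condition on the other coordinates. By Lemma~\ref{lem:tails}(a),
\begin{equation}\label{eq:mean}
\E\big[v_j\I[\Lambda\le v_j\le t]\big]\le4+4\ln(t/\Lambda)\qquad\text{for }t\ge\Lambda .
\end{equation}
Let $T'=n\min\{\omega/6,n/m\}$. Then $T'/n\to\infty$ and $T'/\Lambda\le(n/m)^2$. By \eqref{eq:mean} and $\Fb(s)\le4/s$, the event $v_k\ge T'$ contributes $O(\ln(n/m)/T')=o(\ln(n/m)/n)$.

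For the remaining types, consider the scales $s=2^i\Lambda<T'$ with $i\ge0$, and put $h=x_j+x_k$. Let
\[
Q_s=\{6s\le v_j<96s,\ v_k\le2s\},
\]
and let $Q_s'$ be the same set with $j$ and $k$ exchanged. By Lemma~\ref{lem:tails}(a), each of them has probability at least $(\frac1{12s}-\frac1{24s})\cdot\frac12=\frac1{48s}$.

Take a type $v$ with $v_j,v_k\le2s$, and take $a\in Q_s$ and $a'\in Q'_s$. We have $a_j-v_j\ge4s$ and $|a_k-v_k|\le2s$. So $(a-v)\cdot(x(a)-x(v))\ge0$ implies
\[
x_j(v)\le x_j(a)+\tfrac12\big(x_k(a)+x_k(v)\big)\le h(a)+\tfrac12x_k(v).
\]
Symmetrically, $x_k(v)\le h(a')+\frac12x_j(v)$. Adding the two gives $h(v)\le2h(a)+2h(a')$. Averaging over $a$ and $a'$, we obtain
\[
x_j(v)\le96s\,\E\big[h\I[Q_s\cup Q_s']\big].
\]
By \eqref{eq:mean} and $\Fb(s)\le4/s$, the event $s\le v_k<2s$ therefore contributes at most $O(\ln(n/m))\,\E[h\I[Q_s\cup Q'_s]]$. A type lies in $Q_s\cup Q_s'$ for at most four scales. So all the scales together contribute $O(\ln(n/m))\,\E[x_j+x_k]$. Averaging over the other coordinates and summing over pairs proves \eqref{eq:goal}.
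\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simulate}]
Call a value \emph{high} if it is at least $T$. The intermediary lets each bidder either abstain, or name one item and a bid $b_i\in[T,H]$. It chooses feasible probabilities $x_i$ for the named items so as to maximize $\sum_i\phi(b_i)x_i-c(y)$, taking the maximizer of least Euclidean norm. Then $x_i$ is nondecreasing in $b_i$. The intermediary charges Myerson's payments, treating $x_i$ as zero for bids below $T$.

Once a bidder has chosen an item, it is a dominant strategy to bid her value if it is high and to abstain otherwise. So we may take a bidder with no high value to abstain, and a bidder with exactly one high value to bid on that item. Call a bidder with two or more high values \emph{exceptional}. The exceptional types' choices of item define a game with finitely many actions, independent types and bounded measurable payoffs. Such a game has a mixed Bayes--Nash equilibrium~\cite{MW85}. By the revelation principle, the resulting outcome is that of a BIC, individually rational mechanism.

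Let $D$ be the sum of $\phi(v_{ij})^+$ over all high values of exceptional bidders. By \eqref{eq:top}, $\Fb(T)\le2/T$ and $\E[\phi(v)^+\I[v\ge T]]=\max_{s\ge T}s\Fb(s)\le2$. Hence $\E D\le4nm^2/T$.

Exceptional bidders make nonnegative payments. For the others, expected payments equal expected virtual surplus. To see this, fix an item, the bidder's values for the other items (all below $T$) and the other bidders' messages, and apply \eqref{eq:mye}. So the intermediary's profit is at least the expected value of the maximized objective, minus $\E D$.

Let $\Phi_j'$ be the largest $\phi(b_i)^+$ among non-exceptional bids on item $j$, or zero if there is none. Since $c$ is nondecreasing, the maximized objective is at least $\max_y(\Phi'\cdot y-c(y))$. Finally, $\Phi'\le\Phi$ and $\sum_j(\Phi_j-\Phi_j')\le m\sigma+D$. The profit is therefore at least $\Virt(c)-m\sigma-2\E D$.
\end{proof}

\end{document}
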